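# Sharp Generalization Rates for Label Noise Stochastic Gradient Descent without Uniform Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case generalization error of stochastic gradient descent (SGD) with non-degenerate label noise on smooth, dissipative, non-convex losses. Fix the parameter dimension $d\ge2$, and let $n$ be the sample size and $\eta$ the learning rate. For a randomly stopped run of polynomial length, the error is $\min\{n^{-1/2},\,\eta^{-(d+1)/2}/n\}$ up to logarithmic factors. The lower bound also holds for the last iterate. The dimension therefore enters the exponent of the learning rate. The rate $n^{-2/3}$, previously obtained with $\eta=n^{-2/3}$ under uniform dissipativity, now requires $\eta\gtrsim n^{-2/(3(d+1))}$ up to logarithms. Our example is a coiled valley in which label noise makes the iterate count the sampling bias of the data. The matching upper bound uses no mixing estimate.

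## 1 INTRODUCTION

Algorithmic stability bounds the generalization error of a learning algorithm by its sensitivity to one training example [1, 2]. For noisy gradient methods, bounds that do not grow with training time usually come from contraction or ergodicity. This route has been followed for stochastic gradient Langevin dynamics (SGLD) [3] and for other additive noises [4].

Label noise depends on the parameter and has mostly been studied for its implicit bias [5–7]. Huh and Rebeschini [8] state a time-independent generalization bound of order $1/(n\sqrt\eta)+\eta$ for label noise SGD, with a prefactor polynomial in $d$. At $\eta=n^{-2/3}$ this gives $n^{-2/3}$. They assume *uniform* dissipativity, attribute the rate to label noise rather than to that assumption, and leave weaker forms of dissipativity open.

### 1.1 Contributions

We study ordinary dissipativity, the condition used for SGLD in [3]. We also require the label noise to be non-degenerate in every direction, so that our lower bound cannot be blamed on a lack of noise.

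Our main result is an example with generalization error at least $\min\{n^{-1/2},\eta^{-(d+1)/2}/n\}$, up to logarithms. Its regularity constants do not depend on $n$ or $\eta$. We then prove a matching upper bound.

Several ideas come from earlier work. The sensitivity of a finite Markov chain is limited by its number of states, and counters attain this limit. Versions of this principle appear in Hellman and Cover [9], O'Cinneide [10], Thiede et al. [11], and Owen and Horowitz [12]. Transport driven by state-dependent noise goes back to Büttiker and Landauer [13, 14]. Diffusion limits along a valley are studied in [15, 7]. Our valley has diverging length, so we need a higher-order expansion. The upper bound uses asymptotic coupling [16] and the argument behind Tanaka's formula.

Section 2 gives the setting, Section 3 the results, and Section 4 the construction and supporting lemmas. Section 5 compares with earlier bounds and Section 6 concludes. Proofs are in the appendices.

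## 2 SETUP AND PRELIMINARIES

The dataset $S$ consists of $n$ independent draws $z_i=(x_i,y_i)$ from $\mathcal P$. For $\theta\in\mathbb R^d$ the loss is $\ell(\theta,z)=\frac12(f(\theta,x)-y)^2$, assumed integrable. The population and empirical risks are $L_{\mathcal P}$ and $L_S$.

### 2.1 Generalization Error via Stability

Write $\mathrm{gen}(\theta)=L_{\mathcal P}(\theta)-L_S(\theta)$. Let $\widehat S$ be $S$ with $z_1$ resampled, and let $\theta,\widehat\theta$ be the outputs on $S,\widehat S$. The standard replace-one identity [1, 2] is
$$\mathbb E\,\mathrm{gen}(\theta)=\mathbb E[\ell(\widehat\theta,z_1)-\ell(\theta,z_1)].\tag{1}$$

### 2.2 Label Noise Stochastic Gradient Descent

We use batch size one and a fixed noise variance $\delta>0$:
$$\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t,z_{i_t})+\eta\sqrt\delta\,\xi_t\nabla f(\theta_t,x_{i_t}).\tag{2}$$
The $i_t$ are uniform on $[n]$, the $\xi_t$ are standard Gaussian, and all are independent. The *randomly stopped* algorithm returns $\theta_\tau$, where $\tau\in\{0,1,\dots\}$ is an independent geometric time with mean $H\ge1$.

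### 2.3 Assumptions

**A1.** For all $\theta,z$, $\langle\theta,\nabla\ell(\theta,z)\rangle\ge m\|\theta\|^2-b$, where $m>0$.

**A2.** The maps $\nabla\ell(\cdot,z)$ and $\nabla f(\cdot,x)$ are $M$-Lipschitz.

**A3.** The model satisfies $\|\nabla f\|\le\ell_f$.

**A4.** The initial point is deterministic and $\|\theta_0\|\le R_0$.

**A5.** For some $\lambda>0$, $\mathbb E_{\mathcal P}[\nabla f\nabla f^\top]\succeq\lambda I$ on the centered ball $\mathbb B$ of radius $R=2+\max\{R_0,\sqrt{b/m}\}$.

## 3 MAIN RESULTS

### 3.1 The Lower Bound

**Theorem 1 (Lower bound).** Let $d\ge2$ and $\delta>0$. There are constants for A1–A5 and constants $c,\eta_0>0$, all depending only on $d$ and $\delta$, with the following property. For every $n\ge1$ and $\eta\le\eta_0$, some problem satisfying A1–A5 and some $H\le\eta^{-(d+1)}$ give
$$\mathbb E\,\mathrm{gen}(\theta_\tau)\ \ge\ c\min\left\{\frac1{\sqrt n},\ \frac{\eta^{-(d+1)/2}}{n\log^{d-1}(1/\eta)}\right\}.$$
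Since the left side is an average over times, the same bound holds for $\mathbb E\,\mathrm{gen}(\theta_t)$ at some deterministic $t$.

### 3.2 The Matching Upper Bound

**Theorem 2 (Upper bound).** Suppose A1–A5 hold and fix $K\ge1$. There are $C,\eta_0>0$, depending only on $d,\delta,K$ and the constants in A1–A5, such that for $\eta\le\eta_0$ and $n,H\le\eta^{-K}$,
$$|\mathbb E\,\mathrm{gen}(\theta_\tau)|\ \le\ C\min\left\{\frac1{\sqrt n},\ \frac1n\left(\frac{\log(1/\eta)}{\eta}\right)^{(d+1)/2}\right\}.$$

**Remark 1 (Sample size dependence).** For $\eta=n^{-q}$ with $q>0$, the worst-case rate is
$$n^{-\max\{1/2,\ 1-q(d+1)/2\}}$$
up to logarithms. The exponent $2/3$ is reached exactly when $q\le 2/(3(d+1))$. For $q\ge1/(d+1)$, the algorithm gains nothing over uniform convergence.

**Remark 2 (Dimension dependence).** No time-independent bound $C\eta^{-k}/n$ holds with $k<(d+1)/2$, however $C$ depends on $d$ and the regularity constants.

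**Remark 3 (Time dependence).** Theorem 2 covers random stopping over polynomial horizons. We do not prove a matching upper bound for the last iterate.

## 4 PROOF SCHEMES

### 4.1 Proof of the Lower Bound

Write $\theta=(\theta^1,\dots,\theta^d)$, with $(\theta^1,\theta^2)=(r\cos\varphi,r\sin\varphi)$. Fix two smooth functions:

- $\psi$, equal to the identity on $[-3,3]$, with $|\psi|\le4$, $0<\psi'\le1$ and $\psi''$ bounded;
- $\varrho:[0,\infty)\to[0,3]$, equal to the identity on $[\frac12,\frac52]$ and constant near $0$ and near $\infty$.

For a constant $A\ge0$, put
$$g_0=\psi(\theta^1)+A\varrho(r),\qquad g_2=\psi(\theta^2)+3,\qquad g_j=\psi(\theta^j)\quad(j\ne0,2).$$
Let $\Lambda_0=9+3A$ and $\Lambda_j=9$ for $j\ge1$. The feature $x=(j,\zeta)$ is uniform on $\{0,\dots,d\}\times\{\pm1\}$ and the label is $0$. The model is $f=\sqrt{2\ell}$, where
$$\ell(\theta,z)=\Lambda_j+\zeta g_j(\theta)+V(\theta)+\tfrac12\big(\|\theta\|-3\sqrt d\big)_+^2.\tag{3}$$

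**Lemma 1 (Regularity).** If $|V|\le1$, then (3) satisfies A1–A3 and A5, with constants depending only on $d,A,R_0$ and a bound on $\|V\|_{C^2}$.

Let $\mathbb E^\circ$ denote expectation when (2) uses a fresh feature $(j_t,\zeta_t)\sim\mathcal P$ at each step. Define the signed counts $Z^j_t=\sum_{i<t}\zeta_i\mathbf 1\{j_i=j\}$.

**Lemma 2 (Gap formula).** For the loss (3),
$$\mathbb E\,\mathrm{gen}(\theta_\tau)=-\frac1n\sum_{j=0}^d\mathbb E^\circ[g_j(\theta_\tau)Z_\tau^j]+O(Hn^{-3/2}),$$
where the implied constant depends only on $d$ and $A$.

We therefore want the iterate to remember a count for as long as possible. We store the count as a position along a coil.

**The coil.** Let $N$ be odd, $h=1/(6N)$ and $L=\pi(N^{d-1}-1)$. List the grid $\{0,\dots,N-1\}^{d-1}$ in snake order $p_0,p_1,\dots$, so that consecutive points are neighbours and $p_i$ has first coordinate $\lfloor i/N^{d-2}\rfloor$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and $1$ near $1$. Define $\omega$ on $[-L,L]$ by
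$$\omega\big(-L+2\pi(i+x)\big)=e_1+\frac{p_i+\chi(x)(p_{i+1}-p_i)}N,\qquad x\in[0,1],$$
and extend it by constants to $\mathbb R$. Every derivative of $\omega$ is $O(h)$, and
$$\omega_1(s)=\frac32+\frac{s}{2L}+O(h)\qquad(|s|\le L).\tag{4}$$
Let $\gamma(s)$ be the point with $\varphi=s$ and $(r,\theta^3,\dots,\theta^d)=\omega(s)$. For $d=2$ this is a spiral. We start at $\theta_0=\gamma(0)$.

Near the curve we use normal coordinates $(s,v)\in\mathbb R\times\mathbb R^{d-1}$. Appendix B.3 shows that they are well defined for $|s|\le L-1$ and $\|v\|\le2h$. On this tube set
$$V=\chi_1(s)\,\chi_2(v/h)\left(\tfrac12\|v\|^2+\eta W(s)\right),\tag{5}$$
and set $V=0$ elsewhere. The smooth cutoffs $\chi_1,\chi_2$ have bounded derivatives. Their product vanishes near the boundary of the tube and equals one on $\mathcal T=\{|s|\le L-2,\ \|v\|\le h\}$. We require
$$h\ge2v_*,\qquad v_*:=\sqrt\eta\log(1/\eta),\tag{6}$$
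and call $\mathcal K=\{|s|\le L/2,\ \|v\|\le v_*\}$ the core.

Curvature and discretization create small drifts, which could accumulate over the many turns. The correction $W$ cancels them.

**Lemma 3 (Winding martingale).** Suppose (6) holds and $N$ is large, depending on $d,\delta,A$. There are functions $W,U$ on $\mathbb R$ and $u$ on $\mathcal T$ such that:

1. $\|W\|_{C^2}=O(1)$, $U(0)=0$ and $U'=1+O(h)$;
2. $u(\theta_0)=0$, $u=U(s)+O(h)$, $\nabla u=\nabla\varphi+O(h)$ and $\nabla^2u=O(1)$;
3. with $\xi_t$ replaced by $\xi_t\mathbf 1\{|\xi_t|\le\eta^{-1/4}\}$,
$$\mathbb E^\circ[u(\theta_{t+1})-u(\theta_t)\mid\theta_t]=O(\eta^{10d})\qquad\text{for }\theta_t\in\mathcal K.$$

The label noise is stronger on the half of each turn where $\theta^2>0$, so the iterate spends longer on the other half. A bias in $Z^0$ pushes it along $e_1$. This push acts forwards on one half and backwards on the other, and the two effects do not cancel. The resulting winding changes the radius by (4), and $g_0$ reads the radius.

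**Lemma 4 (Counting bound).** There are $\kappa\in(0,1)$, $A$ and $N_0$, depending only on $d,\delta$, such that if $N\ge N_0$, (6) holds and $H=\kappa L^2/\eta^2$, then
$$-\sum_j\mathbb E^\circ[g_j(\theta_\tau)Z^j_\tau]\ge\sqrt H.$$

Condition (6) allows $L$ of order $v_*^{-(d-1)}$. Thus $\sqrt H$ can be as large as $\eta^{-(d+1)/2}$, up to logarithms.

### 4.2 Proof of the Upper Bound

**Lemma 5 (Confinement).** For small $\eta$ and any distribution of the sampled examples, $\sup_t\mathbb E\|\theta_t\|^4\le C$. The probability of leaving $\mathbb B$ by time $t$ is at most $C(1+t)e^{-c/\eta}$.

We may therefore use the *localized chain*, which evaluates $\nabla\ell$ and $\nabla f$ at the projection $\Pi\theta$ of $\theta$ onto $\mathbb B$. Run it with examples drawn from any law $Q$ satisfying
$$\mathbb E_Q[\nabla f\nabla f^\top]\succeq(\lambda/2)I\quad\text{on }\mathbb B.\tag{7}$$
Fix a $1$-Lipschitz function $\Psi$ with $|\Psi|\le1$. Write $\mathbb E_x$ for expectation when the chain starts at $x\in\mathbb R^d$, and let $G(x)=\mathbb E_x\Psi(\theta_\tau)$. Since $\tau$ is memoryless,
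$$G_t=G(\theta_t)\mathbf 1\{\tau\ge t\}+\Psi(\theta_\tau)\mathbf 1\{\tau<t\}$$
is a martingale. Put $B=\lceil1/\eta\rceil$, $p=(3K+3)\log(1/\eta)$, and
$$D(x)=\mathbb E_x|G_B-G_0|,\qquad \bar D(x)=\sum_{j\ge0}e^{-j}\,\mathbb E_x\big[\mathbf 1\{\tau\ge jB\}D(\theta_{jB})\big].$$

**Lemma 6 (Local sensitivity).** If $\|x-x'\|\le\sqrt{\eta/p}$, then
$$|G(x)-G(x')|\le C\|x-x'\|\left(\sqrt{p/\eta}\,\bar D(x)+\frac1{\eta H}\right)+Ce^{-p}.$$

**Lemma 7 (Variation bound).**
$$\sum_{t\ge0}\mathbb E_{\theta_0}\big[\mathbf 1\{\tau\ge t\}\bar D(\theta_t)\big]\le C\eta^{-1}(p/\eta)^{d/2}.$$

Here $(p/\eta)^{d/2}$ counts the cells of $\mathbb B$ at the resolution of the noise. It takes the place of a mixing time.

## 5 COMPARISON WITH EARLIER BOUNDS

| Algorithm | Setting | Generalization error |
|---|---|---|
| SGLD at fixed temperature [3] | dissipative | $O(1/(n\sqrt\eta)+\sqrt\eta)$ |
| Label noise SGD, as stated in [8] | uniformly dissipative | $O(1/(n\sqrt\eta)+\eta)$ |
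| Gibbs law at temperature $\eta$ | the losses (3) | $O(1/(n\eta))$ |
| Label noise SGD, randomly stopped | A1–A5 | $\widetilde\Theta(\min\{n^{-1/2},\eta^{-(d+1)/2}/n\})$ |

### 5.1 Comparison of Settings

Dropping the nonnegative noise term from the $\alpha$-uniform dissipativity condition of [8] shows that every minibatch loss is $\alpha/2$-strongly convex. This excludes long valleys. It also conflicts with the side condition $M<\alpha/2$ imposed there; we use none of the theorems of [8].

Theorem 1 shows that label noise alone cannot account for the rate $n^{-2/3}$ at $\eta=n^{-2/3}$. Under ordinary dissipativity, that learning rate gives $n^{-1/2}$ in the worst case.

### 5.2 Label Noise and Temperature

Label noise has temperature of order $\eta$, but low temperature does not explain Theorem 1. For the losses (3), replacing one example changes the Gibbs density proportional to $e^{-L_S/\eta}$ by a factor $e^{O(1/(n\eta))}$. This classical argument gives the third row of the table in every dimension.

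Harel et al. [17] also avoid mixing, for processes with a Gibbs-type stationary law. Our example shows that label noise SGD can generalize much worse than the Gibbs law at the same temperature.

## 6 CONCLUSION

Without uniform dissipativity, label noise SGD can retain information about the data for about $\eta^{-(d+1)}$ steps in a form that affects the loss. This fixes its worst-case generalization rate.

Our hard problems depend on $n$ and $\eta$, and we have not tracked how the constants depend on $d$. Larger batches and a sharp upper bound for the last iterate remain open.

## References

1. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
2. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. *ICML*, 2016.
3. T. Farghly, P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.
4. L. Zhu, M. Gürbüzbalaban, A. Raj, U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. *NeurIPS*, 2023.
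5. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
6. A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
7. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
8. J. E. Huh, P. Rebeschini. Generalization bounds for label noise stochastic gradient descent. arXiv:2311.00274.
9. M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
10. C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
11. E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
12. J. Owen, J. Horowitz. Size limits sensitivity in all kinetic schemes. arXiv:2112.07777.
13. M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.
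14. R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 1988.
15. G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
16. M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *PTRF*, 2011.
17. I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

# Supplementary Materials

## A Technical Backgrounds

The geometric time satisfies $\sum_{t\ge0}\mathbb P(\tau\ge t)=H+1$ and $\mathbb E\tau^k\le C_kH^k$. Also, $\mathbb Ex^\tau=1/(1-H(x-1))$ for $x\ge0$ with $H(x-1)<1$.

We use three standard inequalities.

- **Burkholder.** For $k\ge2$, a sum of $t$ martingale differences, each of $L^k$ norm at most $a$, has $L^k$ norm at most $C_ka\sqrt t$.
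- **Azuma.** Deterministic variance proxies of conditionally sub-Gaussian martingale differences add.
- **Dudley.** For bounded functions that are uniformly Lipschitz in a parameter ranging over a fixed Euclidean ball, the expected uniform deviation of the empirical mean is at most $Cn^{-1/2}$.

A quantity is *negligible* if it is $O(\eta^k)$ for every $k$.

## B Proofs for the Lower Bound

In B.1–B.4, the constants $c,C$ depend only on $d,\delta$, while those in $O(\cdot)$ may also depend on $A$. We choose $\kappa$, then $A$, then $N_0$. By (6), $\eta$ is small whenever $h$ is.

### B.1 Regularity

*Proof of Lemma 1.* We have $\ell\ge1$, and $\nabla\ell$ is $M_0$-Lipschitz for some $M_0$ with the stated dependence. A nonnegative $M_0$-smooth function satisfies $\|\nabla\ell\|^2\le2M_0\ell$, so $\|\nabla f\|^2\le M_0$. Moreover, $\nabla^2f=(\nabla^2\ell-\nabla f\nabla f^\top)/f$ almost everywhere, and this is bounded. This proves A2 and A3.

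Since $\nabla g_j$ and $\nabla V$ are bounded, A1 holds with $m=1/2$. Finally, for $j\ge1$ and any vector $w$,
$$\sum_{\zeta=\pm1}\langle\nabla\ell,w\rangle^2\ge2\psi'(\theta^j)^2w_j^2.$$
On $\mathbb B$, $\psi'$ is bounded below and $f$ is bounded above. Since $\nabla f=\nabla\ell/f$, A5 follows. ∎

### B.2 Gap Formula

*Proof of Lemma 2.* Let $\widehat{\mathcal P}$ be the empirical law, and put
$$\beta_j=\widehat{\mathcal P}(j,1)-\widehat{\mathcal P}(j,-1),\qquad \vartheta=\widehat{\mathcal P}/\mathcal P-1,\qquad I=H\,\mathbb E_{\mathcal P}\vartheta^2.$$
In the generalization error, the last two terms of (3) cancel and the contribution of $\Lambda_j$ has mean zero. Hence
$$\mathbb E\,\mathrm{gen}(\theta_\tau)=-\sum_j\mathbb E[\beta_jg_j(\theta_\tau)].\tag{8}$$

Given $S$, a change of measure gives
$$\mathbb E[g_j(\theta_\tau)\mid S]=\mathbb E^\circ\Big[g_j(\theta_\tau)\prod_{t<\tau}(1+\vartheta(j_t,\zeta_t))\Big].$$
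Write the product as $1+\sum_{t<\tau}\vartheta(j_t,\zeta_t)+\mathrm{Rem}$. Given $\tau$, these three terms are orthogonal. If $I\le1/2$, then
$$\mathbb E^\circ\mathrm{Rem}^2=(1-I)^{-1}-1-I\le2I^2.$$
If $I>1/2$, then $\mathbb E^\circ|\mathrm{Rem}|\le2+\sqrt I\le6I$. In both cases the remainder contributes $O(\sum_j\mathbb E|\beta_j|I)=O(Hn^{-3/2})$ to (8).

The constant term contributes zero. The linear term gives the stated formula, because $\mathbb E[\beta_j\vartheta(j',\zeta)]=\zeta\mathbf 1\{j'=j\}/n$. ∎

### B.3 Winding Martingale

*Proof of Lemma 3.*

**Coordinates.** Let $e_r,e_\varphi$ be the polar unit vectors. Since $\gamma'=\omega_1e_\varphi+O(h)$, Gram–Schmidt applied to $\gamma',e_r,e_3,\dots,e_d$ gives unit normals $\nu_i(s)$ with bounded derivatives. The map $(s,v)\mapsto\gamma(s)+\sum_iv_i\nu_i(s)$ is a diffeomorphism on a neighbourhood of fixed size around each $(s,0)$. Its local inverses have bounded derivatives of every order.

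If $s,s'\in[-L,L]$ differ by a nonzero multiple of $2\pi$, then
$$\|\omega(s)-\omega(s')\|\ge\frac1{\sqrt2N}.$$
Indeed, grid edges without a common vertex are at distance at least $1$. For consecutive edges with directions $e$ and $e'\ne-e$, we have $\|(1-\chi)e+\chi e'\|\ge1/\sqrt2$.

Suppose two coordinate pairs in the tube have the same image. Then $\|\gamma(s)-\gamma(s')\|\le4h$. Hence $s'=s+2\pi k+O(h)$ for an integer $k$, and $\|\omega(s)-\omega(s')\|\le2/(3N)$. If $k\ne0$, this distance is at least $1/(\sqrt2N)-O(h^2)$, a contradiction. So $k=0$, and the two pairs coincide by local injectivity.

**Noise along the curve.** A step equals $-\eta\Gamma\nabla\ell$, where $\Gamma=1-\sqrt\delta\,\xi/f$. On $\mathcal T$ its mean is $-\eta\nabla V$. Its second moment is $\eta^2(\Sigma+O(\|v\|+\eta))$, where
$$\Sigma=\frac1{d+1}\sum_jk_j\nabla g_j\nabla g_j^\top,\qquad k_j=1+\frac{\delta\Lambda_j}{2(\Lambda_j^2-g_j^2)}\in[1,1+\delta].$$
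Truncating $\xi$ preserves its mean and changes its other moments negligibly. It also makes each step $O(\eta^{3/4})$, so a step from $\mathcal K$ stays in $\mathcal T$.

Direct calculation gives
$$\begin{aligned}(d+1)\,e_\varphi^\top\Sigma e_\varphi&=(k_0+k_1)\sin^2\varphi+k_2\cos^2\varphi,\\(d+1)\,e_r^\top\Sigma e_\varphi&=-k_0(A+\cos\varphi)\sin\varphi+(k_2-k_1)\sin\varphi\cos\varphi.\end{aligned}\tag{9}$$
At fixed $r\in[1,2]$, the coefficients $k_0,k_1$ are functions of $\cos\varphi$. The coefficient $k_2$ is a function of $\sin\varphi$ with derivative at least $c$, because $\delta>0$ and $g_2\ge1$. Hence the second line of (9) integrates to zero over a circle. Moreover, $\sigma(r,\varphi):=e_\varphi^\top\Sigma e_\varphi/r^2$ satisfies
$$c\le\sigma\le C,\qquad \sigma(r,\varphi)-\sigma(r,-\varphi)\ge c\sin\varphi\cos^2\varphi\quad(0\le\varphi\le\pi).\tag{10}$$

On the curve, define
$$a(s)=\frac{\nabla s^\top\Sigma\nabla s}{2\|\nabla s\|^2},\qquad \mu(s)=\frac{\mathrm{Tr}(\Sigma\nabla^2s)}{2\|\nabla s\|^2}.$$
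The derivatives of $\gamma$ are within $O(h)$ of those of the circle obtained by freezing $\omega$. Differentiating $\langle\theta-\gamma(s),\gamma'(s)\rangle=0$ therefore gives $\nabla s=\nabla\varphi+O(h)$ and $\nabla^2s=\nabla^2\varphi+O(h)$. Consequently
$$a=\tfrac12e_\varphi^\top\Sigma e_\varphi+O(h),\qquad \mu=-e_r^\top\Sigma e_\varphi+O(h).\tag{11}$$

**An auxiliary equation.** Let $\mathcal B$ be the class of smooth functions on $\mathbb R$ whose derivatives of every order, including zero, are $O(1)$ uniformly in $N$. Fix a smooth partition of unity $\phi_i=\phi(\cdot-2\pi i)$, with $\phi\ge0$ supported in $(-2\pi,2\pi)$ and positive on $[-\pi,\pi]$.

We claim that for each $F\in\mathcal B$ there are $\rho,w\in\mathcal B$ with
$$a\rho'-w'=F,\qquad \sup|\rho|=O\Big(\sup_i\Big|\int\phi_iF\Big|\Big).\tag{12}$$
By (10) and (11), the values of $a$ at $2\pi i\pm\pi/4$ differ by at least $c$. Thus $\int\phi_ia'^2\ge c$. Set
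$$\rho_i=-\frac{\int\phi_iF}{\int\phi_ia'^2}\,\phi_ia',\qquad w_i(s)=\int_{-\infty}^s(a\rho_i'-\phi_iF).$$
Integration by parts gives $\int a\rho_i'=\int\phi_iF$. So $\rho_i$ and $w_i$ are both supported in $[2\pi(i-1),2\pi(i+1)]$, and their sums over $i$ satisfy (12).

**Expansion of the generator.** Assign weight $2k+|\alpha|$ to a term $\eta^kv^\alpha F(s)$ with $F\in\mathcal B$. Fix $J=22d$. Write $\mathcal O_j$ for a finite sum of terms of weight at least $j$, plus an error that is $O(v_*^J)$ on $\mathcal K$.

Let $\mathcal Au$ be the expected one-step change of $u$ divided by $\eta$. If the derivatives of $u$ of positive order are bounded, Taylor's formula gives
$$\mathcal Au=-v\cdot\partial_vu-\eta W'\,\nabla s\cdot\nabla u+\sum_{l=2}^J\frac{\eta^{l-1}}{l!}\big\langle\nabla^lu,\ \mathbb E^\circ(-\Gamma\nabla\ell)^{\otimes l}\big\rangle+O(\eta^J).$$
Up to negligible errors, the moment tensors are smooth functions of $(s,v,\eta W,\eta W')$ with bounded derivatives. We expand them, and the coordinate derivatives, in the last three arguments. For a finite sum $W=\sum_k\eta^kW_k$ with $W_k\in\mathcal B$, this yields three rules.

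(i) If a term $\eta^kv^\alpha F$ has weight $j$ and $\alpha\ne0$, its image under $\mathcal A$ is $-|\alpha|\eta^kv^\alpha F$, plus terms of weight $j$ and degree $|\alpha|-2$ in $v$, plus $\mathcal O_{j+1}$. Indeed, the $W'$ term raises the weight. The $l$-th Taylor term raises it by at least $l-2$, and preserves it only when $l=2$ and both derivatives fall on $v^\alpha$.

(ii) If $U_k'\in\mathcal B$, then
$$\mathcal A(\eta^kU_k(s))=\eta^{k+1}\|\nabla s\|^2\big[aU_k''+(\mu-W_0')U_k'\big]+\mathcal O_{2k+3}.$$

(iii) If $\nabla u=U_0'\nabla s+\mathcal O_1$ and $k\ge1$, adding $\eta^kW_k$ to $W$ changes $\mathcal Au$ by
$$-\eta^{k+1}\|\nabla s\|^2W_k'U_0'+\mathcal O_{2k+3}.$$

In (ii) and (iii), $\|\nabla s\|^2$ is evaluated on the curve.

**Cancelling the drift.** Solve (12) with $F=-\mu$, and set $W_0=w$, $U_0'=e^\rho$ and $U_0(0)=0$. By (11) and the zero integral of the second line of (9), $\int\phi_i\mu=O(h)$. Hence $U_0'=1+O(h)$. Rule (ii) gives $\mathcal AU_0=\mathcal O_3$. Start with $u=U_0$.

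Suppose $\mathcal Au=\mathcal O_j$ with $3\le j<J$. By (i), adding terms of weight $j$ to $u$ removes all weight-$j$ terms of positive degree in $v$, working from the highest degree down.

A remaining term of weight $j$ has the form $\eta^{k+1}F(s)$, with $j=2k+2$ and $k\ge1$. Solve (12) with right side $-F/(\|\nabla s\|^2U_0')$. Add $\eta^kw$ to $W$ and $\eta^kU_k$ to $u$, where $U_k'=\rho U_0'$ and $U_k(0)=0$. By (ii), (iii) and the equation for $U_0$, the change in $\mathcal Au$ is
$$\eta^{k+1}\|\nabla s\|^2U_0'\,(a\rho'-w')+\mathcal O_{j+1}=-\eta^{k+1}F+\mathcal O_{j+1}.$$

After finitely many steps, $\mathcal Au=O(v_*^J)=O(\eta^{10d})$ on $\mathcal K$. Put $U=\sum_k\eta^kU_k$. Then $u-U(s)$ is a finite sum of terms of weight at least three that vanish at $v=0$. Since $\sqrt\eta\le h$, the remaining assertions follow. ∎

### B.4 Counting Bound

*Proof of Lemma 4.* All expectations are under $\mathbb E^\circ$. Condition (6) gives $H\le\eta^{-(d+1)}$. Truncating the noise therefore changes $\mathbb E[g_j(\theta_\tau)Z^j_\tau]$ negligibly, and we work with truncated noise.

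Let $T$ be the exit time from $\mathcal K$, and put $\tau'=\tau\wedge T$, $u_t=u(\theta_t)$ and $Z=Z^0$. On $\mathcal K$,
$$\nabla u\cdot\nabla\ell=\zeta\,\nabla\varphi\cdot\nabla g_j+O(h),\qquad \nabla\varphi\cdot\nabla g_0=-\frac{\sin\varphi}{r}.$$
The leading terms do not involve $A$. Thus, before time $T$, the increments satisfy $|\Delta u|\le C\eta(1+|\xi|)$, and their conditional moments are
$$\begin{gathered}\mathbb E_t\Delta u=O(\eta^{10d}),\qquad \mathbb E_t(\Delta u)^2=\eta^2\big(\sigma(\omega_1(s),s)+O(h)\big),\\ \mathbb E_t[\Delta u\,\Delta Z]=\frac{\eta}{d+1}\Big(\frac{\sin s}{\omega_1(s)}+O(h)\Big).\end{gathered}\tag{13}$$

**Leaving the core is unlikely.** Before $T$,
$$v_{t+1}=(1-\eta)v_t+\epsilon_t+O(\eta^2),$$
where the $\epsilon_t$ are martingale differences with sub-Gaussian variance proxy $O(\eta^2)$. Unrolling the recursion gives bias $O(\eta)$ and variance proxy $O(\eta)$. By Azuma's inequality and a union bound, an exit through $\|v\|>v_*$ by time $\tau$ has negligible probability.

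An exit through $|s|>L/2$ forces $|u_{\tau'}|\ge L/3$. Burkholder's inequality gives $\mathbb Eu_{\tau'}^4\le C\eta^4H^2=C\kappa^2L^4$. Hence
$$\mathbb P(T\le\tau)\le C\kappa^2.\tag{14}$$
For small $\kappa$, Cauchy–Schwarz now gives $\mathbb E\tau'\ge H/2$. By (13), $\mathbb Eu_{\tau'}^2\ge c\eta^2H$.

**Winding is correlated with the count.** Pairing $\varphi$ with $-\varphi$ and using (10) gives
$$-\int_0^{2\pi}\frac{\sin\varphi}{\sigma(r,\varphi)}\,d\varphi\ge c\qquad(1\le r\le2).\tag{15}$$
Define $X$ by $X(0)=X'(0)=0$ and
$$X''(U(s))=-\frac{2\sin s}{\omega_1(s)\,\sigma(\omega_1(s),s)}.$$
Then $|X''|\le C$ and $X'''=O(1)$. Since $U'=1+O(h)$ and $\omega_1'=O(h)$, (15) shows that $X'(U(s))$ increases by at least $c$ over every interval of length $2\pi$. Therefore $X(x)\ge cx^2-C$ on $\mathbb R$.

By Taylor's formula and (13),
$$\mathbb E_t\Delta X(u)=-\eta^2\Big(\frac{\sin s}{\omega_1(s)}+O(h)\Big).$$
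Sum this identity and the last identity in (13) up to $\tau'$. The drift of $u$ contributes only $O(\eta^{10d}H^2)$ to $\mathbb E[u_{\tau'}Z_{\tau'}]$. We obtain
$$-\mathbb E[u_{\tau'}Z_{\tau'}]=\frac{\mathbb EX(u_{\tau'})}{(d+1)\eta}+O(h\eta H)\ \ge\ c\eta H,\tag{16}$$
provided $h$ is small and $\eta^2H=\kappa L^2$ is large.

**The loss reads the winding.** On $\{\tau<T\}$, (4) and Lemma 3 give
$$\varrho(r(\theta_\tau))-\frac32=\frac{u_{\tau'}}{2L}+O(h).$$
On the complement, both $\varrho$ and $|u_{\tau'}|/L$ are at most $C$. Every stopped count has mean zero and second moment at most $H$. By (14), (16) and Cauchy–Schwarz,
$$-\mathbb E[\varrho(r(\theta_\tau))Z_\tau]\ge\big(c\sqrt\kappa-C\kappa-O(h)\big)\sqrt H.$$

All other parts of the $g_j$ are bounded independently of $A$. Hence
$$-\sum_j\mathbb E[g_j(\theta_\tau)Z^j_\tau]\ge\Big[A\big(c\sqrt\kappa-C\kappa-O(h)\big)-C\Big]\sqrt H.$$
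Choose $\kappa$ small, then $A$ large, then $N_0$ large, so that the bracket is at least $2$. This leaves room for the truncation error. ∎

### B.5 Completing the Proof of Theorem 1

From now on $\kappa$ and $A$ are fixed. Since $\eta\le h^2$, the potential (5) satisfies $|V|=O(h^2)$ and $\|V\|_{C^2}=O(1)$. Lemma 1 gives A1–A5 with constants depending only on $d,\delta$.

By Lemmas 2 and 4, there is $c_1>0$ such that
$$\mathbb E\,\mathrm{gen}(\theta_\tau)\ge\frac{\sqrt H}{2n}\qquad\text{whenever }H\le c_1n.$$
Take the largest odd $N$ satisfying both (6) and $H\le c_1n$. If $\eta$ is small and $n\ge C_1\eta^{-2}$ for a large constant $C_1$, then $N\ge N_0$. By maximality,
$$\sqrt H\ge c\min\{\sqrt n,\ \eta^{-1}v_*^{-(d-1)}\}.$$
This proves the theorem in that range.

For $n<C_1\eta^{-2}$, no coil is needed. Use (3) with $A=0$, $V=0$ and $\theta_0=0$, and let $H=\varepsilon\sqrt n/\eta$ for a small constant $\varepsilon$. Put $\beta=\beta_0e_1+\sum_{j\ge1}\beta_je_j$. Then $\mathbb E\|\beta\|^2=1/n$ and $\mathbb E\|\beta\|^8\le Cn^{-4}$.

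Let $T$ be the exit time from $[-3,3]^d$, and let $\tau'=\tau\wedge T$. Given $S$, the steps before $T$ have mean $-\eta\beta$ and $L^8$ norm at most $C\eta$. Burkholder's inequality gives
$$\mathbb P(T\le\tau)\le\mathbb E\|\theta_{\tau'}\|^8\le C\eta^8(H^4+H^8n^{-4})\le C\varepsilon^4.$$
With $\psi$ applied coordinatewise, $\|\psi(\theta_\tau)-\theta_{\tau'}\|\le C\|\theta_{\tau'}\|^4$. Indeed, the left side vanishes unless $\|\theta_{\tau'}\|\ge3$. By (8) and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{gen}(\theta_\tau)=-\mathbb E\langle\beta,\psi(\theta_\tau)\rangle\ge\eta\,\mathbb E[\|\beta\|^2\tau']-\frac{C\varepsilon^2}{\sqrt n}\ge\frac{\varepsilon-C\varepsilon^2}{\sqrt n}.$$
Taking $\varepsilon$ small completes the proof. ∎

## C Proofs for the Upper Bound

Constants now have the dependence stated in Theorem 2, and $\eta$ is sufficiently small.

### C.1 Confinement

*Proof of Lemma 5.* By A1, each loss has a critical point of norm at most $\sqrt{b/m}$. So $\|\nabla\ell\|\le C(1+\|\theta\|)$, and
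$$\|\theta-\eta\nabla\ell\|^2\le(1-\eta m)\|\theta\|^2+C\eta.$$
Expanding the Gaussian fourth moment gives
$$\mathbb E_t\|\theta_{t+1}\|^4\le\big((1-\eta m)\|\theta_t\|^2+C\eta\big)^2.$$
Minkowski's inequality and induction prove the first claim.

Let $\Phi(\theta)=\exp(\varepsilon\|\theta\|^2/\eta)$. For $\theta_t\in\mathbb B$, Gaussian integration gives
$$\mathbb E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)\exp\big(-2\varepsilon(m\|\theta_t\|^2-b)+C\varepsilon^2+C\varepsilon\eta\big).$$
For small $\varepsilon$, the exponential factor is at most one when $\|\theta_t\|\ge R-1$. Hence, throughout $\mathbb B$,
$$\mathbb E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)+Ce^{\varepsilon(R-1)^2/\eta}.$$
Stop at the exit time from $\mathbb B$ and apply Markov's inequality at level $e^{\varepsilon R^2/\eta}$. ∎

### C.2 Local Sensitivity

*Proof of Lemma 6.* Run $\theta_t$ from $x$ and $\theta'_t$ from $x'$ with the same examples, and let $\Delta_t=\theta_t-\theta'_t$. Drive the second chain by $\xi_t+w_t$, where
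$$w_t=C_0\langle\nabla f(\Pi\theta'_t),\Delta_t\rangle$$
and the gradient uses the current example.

Then $\Delta_{t+1}=\Delta_t+\eta Y_t$, with $\|Y_t\|\le C(1+|\xi_t|)\|\Delta_t\|$. By (7), for large $C_0$,
$$\mathbb E_t\langle\Delta_t,Y_t\rangle\le(M-C_0\sqrt\delta\lambda/2)\|\Delta_t\|^2\le-2\|\Delta_t\|^2.$$
Applying $1+a\le e^a$ to $\|\Delta_{t+1}\|^2/\|\Delta_t\|^2$ gives
$$\mathbb E_t\|\Delta_{t+1}\|^{2p}\le e^{-4p\eta+Cp^2\eta^2}\|\Delta_t\|^{2p}\le e^{-2p\eta}\|\Delta_t\|^{2p}.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-2p}$,
$$\|\Delta_t\|\le e^{1-\eta t}\|x-x'\|\qquad\text{for all }t.\tag{17}$$

Set $w_t=0$ from the first violation of (17) onwards, and put $a=\|x-x'\|/\sqrt\eta\le p^{-1/2}$. Then $\sum_{t\ge jB}w_t^2\le Ce^{-2j}a^2$ holds deterministically. Consider the density martingale
$$\mathcal R_t=\exp\Big(-\sum_{i<t}\big(w_i\xi_i+w_i^2/2\big)\Big).$$
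Sub-Gaussian moment bounds and $|e^y-1|\le|y|(1+e^y)$ give
$$\|\mathcal R_t\|_{L^{2p}}\le C,\qquad \|\mathcal R_{(j+1)B}-\mathcal R_{jB}\|_{L^p}\le C\sqrt p\,e^{-j}a.\tag{18}$$

Under the measure with density $\mathcal R_\infty$, the process $\theta'$ is the localized chain started at $x'$. Therefore
$$G(x')-G(x)=\mathbb E\big[\mathcal R_\infty(\Psi(\theta'_\tau)-\Psi(\theta_\tau))\big]+\mathbb E\big[(\mathcal R_\infty-1)\Psi(\theta_\tau)\big].$$
The time $\tau$ is independent of $\mathcal R_\infty$, and $\mathbb Ee^{-\eta\tau}\le2/(\eta H)$. By (17) and (18), the first term is at most $C\|x-x'\|/(\eta H)+Ce^{-p}$ in absolute value.

By orthogonality of martingale increments, the second term equals
$$\sum_{j\ge0}\mathbb E\big[(\mathcal R_{(j+1)B}-\mathcal R_{jB})(G_{(j+1)B}-G_{jB})\big].$$
Any random variable with $|Y|\le2$ satisfies
$$\|Y\|_{L^{p/(p-1)}}\le2(\mathbb E|Y|)^{1-1/p}\le C(\mathbb E|Y|+e^{-p}).$$
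Also, $\mathbb E|G_{(j+1)B}-G_{jB}|=\mathbb E_x[\mathbf 1\{\tau\ge jB\}D(\theta_{jB})]$. Hölder's inequality and (18) bound the second term by $C\sqrt p\,a\,(\bar D(x)+e^{-p})$, as required. ∎

### C.3 Variation Bound

*Proof of Lemma 7.* Let $\mathcal V=\sum_t\mathbb E[\mathbf 1\{\tau\ge t\}D(\theta_t)]$, which is finite because $D\le2$. By the Markov property, the sum in the lemma is at most $\mathcal V\sum_je^{-j}\le2\mathcal V$.

For a level $a\in[-1,1]$, set
$$I_t(a)=\mathbb E_t|G_{t+B}-a|-|G_t-a|.$$
Jensen's inequality gives $I_t(a)\ge0$, and telescoping gives $\sum_t\mathbb EI_t(a)\le2B$. On $\{\tau\ge t\}$, the triangle inequality gives
$$D(\theta_t)\le I_t(a)+2|G(\theta_t)-a|.$$

Partition $\mathbb B$ into $\mathcal N\le C\varepsilon^{-d}(p/\eta)^{d/2}$ cells of diameter at most $\varepsilon\sqrt{\eta/p}$, and pick a point $x_i$ in each. When $\theta_t$ lies in cell $i$, use $a=G(x_i)$ and apply Lemma 6 with $x=\theta_t$. By Lemma 5, times outside $\mathbb B$ contribute negligibly. Summing over times and cells,
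$$\mathcal V\le2B\mathcal N+C\varepsilon\mathcal V+C\eta^{-1/2}.$$
Choose $\varepsilon$ with $C\varepsilon\le1/2$ and rearrange. ∎

### C.4 Completing the Proof of Theorem 2

The functions $\Psi_z(\theta)=\ell(\Pi\theta,z)-\ell(0,z)$ are uniformly bounded and Lipschitz. We have $\mathbb E\,\mathrm{gen}(0)=0$ and $|\ell(\theta,z)-\ell(0,z)|\le C(1+\|\theta\|^2)$. By Lemma 5 and Cauchy–Schwarz, we may use the localized chain and evaluate it with $\Psi_z$. The resulting error is negligible, and hence at most $C/n$. Dudley's inequality now gives the bound $Cn^{-1/2}$.

The map $\theta\mapsto\nabla f\nabla f^\top$ is bounded and Lipschitz. Hoeffding's inequality on a finite net shows that the empirical laws of $S$ and $\widehat S$ both satisfy (7), except with probability $Ce^{-cn}\le C/n$. Fix such a pair.

Let $P_0,P_1$ be the two transition operators, and put $P_q=(1-q)P_0+qP_1$. The corresponding mixture laws also satisfy (7). With $\varkappa=H/(H+1)$, their value functions are $G^q=(1-\varkappa)(I-\varkappa P_q)^{-1}\Psi$. Differentiating the resolvent gives
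$$|\partial_qG^q(\theta_0)|\le\sum_t\mathbb E^q\big[\mathbf 1\{\tau\ge t\}\,|(P_1-P_0)G^q(\theta_t)|\big].$$

The operators differ only when the replaced example is drawn, which has probability $1/n$. With either example, the step has length at most $C\eta(1+|\xi|)$. This exceeds $\sqrt{\eta/p}$ with probability at most $e^{-p}$. Lemma 6 therefore gives
$$|(P_1-P_0)G^q(x)|\le\frac Cn\Big(\sqrt{p\eta}\,\bar D(x)+\frac1H+e^{-p}\Big),$$
where $\bar D$ is computed for $P_q$. Apply Lemma 7 and integrate over $q\in[0,1]$:
$$|G^1(\theta_0)-G^0(\theta_0)|\le\frac Cn\Big(\frac p\eta\Big)^{(d+1)/2}.$$
Taking $\Psi$ to be a fixed multiple of $\Psi_{z_1}$ and using (1) proves the theorem. ∎
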